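# A Direct Proof of the Performance Bound against Adversarial Perturbations on State Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning agent can lose reward when an adversary perturbs its observations. The main theorem of Zhang et al. (2020) bounds this loss by the total variation distance between the agent's clean and perturbed action distributions. We prove the best possible bound in terms of this distance, the reward range and the discount factor, directly from the definition of value. The proof is one comparison of nonnegative sums followed by a geometric series. It uses no Bellman equation, performance difference identity or coupling construction. Zhang et al. use two normalizations of total variation. For the $\ell_1$ normalization we obtain their theorem as printed. For the halved normalization the printed constant is false, as recently noted, and we obtain the theorem with the smallest correct constant. The same proof covers continuous spaces and adversaries with memory.

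## 1 Introduction

An agent acts on what it observes, and a faulty sensor or an attacker can make the observation differ from the true state. Zhang et al. [1] model this by the state-adversarial Markov decision process (SA-MDP), in which the agent at state $s$ is shown some $\nu(s)\in B(s)$. Their robust versions of PPO, DDPG and DQN all derive from their Theorem 5, which asserts that under the optimal adversary $\nu^*$,

$$
\max_s\big\{V_\pi(s)-\tilde V_{\pi\circ\nu^*}(s)\big\}\le\alpha\max_s\max_{\hat s\in B(s)}\mathrm D_{\mathrm{TV}}\big(\pi(\cdot|s),\pi(\cdot|\hat s)\big),\qquad \alpha:=2\Big[1+\frac{\gamma}{(1-\gamma)^2}\Big]M, \tag{1}
$$

where $M=\max|R|$. Their proof imports a policy comparison theorem from constrained policy optimization [2].

The usual proofs of such bounds subtract two values and estimate the error terms. We instead add two nonnegative quantities: the amount by which the clean reward falls short of the maximum, and the amount by which the attacked reward exceeds the minimum. On a path common to both runs, their sum is constant. It remains only to bound the weight of the common paths from below. Our contributions are as follows:

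- We give a self-contained proof, a few lines long, of the sharp bound on the adversarial loss (Theorem 1). A two-state SA-MDP attains it (Theorem 2).
- We settle (1) under both normalizations of $\mathrm D_{\mathrm{TV}}$ used in [1], including the exact parameter range in which the printed constant fails (Theorem 3).
- We show that the same argument handles continuous spaces and history-dependent adversaries, and gives the state-averaged bound of [3].

## 2 Related Work

**Performance Bounds under Observation Attacks.** The shortest earlier proof we know is that of Russo and Proutiere [4, Proposition 5.1]. They subtract two Bellman equations, bound the change of action distribution by total variation, and solve the resulting inequality for the largest value gap. In the worst case this gives the constant $2M/(1-\gamma)^2$. Ying et al. [5] use a performance difference identity. Both bounds involve the size of $V_\pi$ and can be better on particular instances; we do not pursue such refinements. Andam et al. [3] point out that the constant in (1) is incorrect. Using [2], they prove a state-averaged bound with constant $2M/(1-\gamma)^2$.

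**Overlap and Coupling Arguments.** The closest work is the tight simulation lemma of Lobel and Parr [6]. For finite spaces and rewards in $[0,1]$, the formula in our Theorem 1 follows from their Theorem 1, applied to the two induced Markov reward processes with $\epsilon_R=\delta$ and $\epsilon_T=2\delta$. We therefore do not claim the formula as new, and our example adapts theirs. They propagate the overlap of the time-$t$ state distributions by induction, then split the value gap into three terms. We work with whole paths, where the comparison holds factor by factor and reward and transition errors need no separate treatment.

The idea that two nearby policies agree for a geometrically distributed time appears in Kakade and Langford [7] and in the coupling proof of Schulman et al. [8]. Our common weight is the algebraic form of that idea. Bounding a sum of two nonnegative expectations below by an overlap is Le Cam's two-point device [9, Chapter 2]. Our contribution is to combine these so that no intermediate lemma is needed.

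## 3 Methodology

### 3.1 The Performance Gap in an SA-MDP

**Notations.** An SA-MDP $(\mathcal S,\mathcal A,B,R,p,\gamma)$ has transition probabilities $p(s'|s,a)$, bounded rewards $R(s,a,s')$, a discount factor $0<\gamma<1$, and nonempty perturbation sets $B(s)\subseteq\mathcal S$. We take $\mathcal S$ and $\mathcal A$ finite or countable until Section 3.3. Write

$$
\underline R=\inf R,\qquad \overline R=\sup R,\qquad L=\overline R-\underline R,\qquad M=\sup|R|,
$$

so that $L\le 2M$. An adversary is a map $\nu$ with $\nu(s)\in B(s)$. Under attack, a stationary policy $\pi$ draws $a_t$ from $\pi(\cdot|\nu(s_t))$, and the next state is drawn from $p(\cdot|s_t,a_t)$. With $r_t=R(s_t,a_t,s_{t+1})$ and $s_0=s$, the values are

$$
V_\pi(s)=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi r_t,\qquad 
\tilde V_{\pi\circ\nu}(s)=\sum_{t\ge0}\gamma^t\,\mathbb E_{\pi\circ\nu}r_t,\qquad 
\tilde V_{\pi\circ\nu^*}(s)=\inf_\nu\tilde V_{\pi\circ\nu}(s).
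$$

**Definition 1 (Policy Sensitivity).** The sensitivity of $\pi$ is

$$
\delta:=\sup_s\sup_{\hat s\in B(s)}\frac12\sum_a\big|\pi(a|s)-\pi(a|\hat s)\big|\in[0,1].
$$

**Analysis of the Gap.** We first bound the loss, and then show that the bound cannot be lowered.

**Theorem 1 (Performance gap).** *For every adversary $\nu$ and state $s$,*

$$
V_\pi(s)-\tilde V_{\pi\circ\nu}(s)\le\frac{L\,\delta}{(1-\gamma)(1-\gamma+\gamma\delta)}. \tag{2}
$$

The right side does not depend on $\nu$, so (2) also holds for $\tilde V_{\pi\circ\nu^*}$, whether or not the infimum is attained. The reason for (2) is that the clean and attacked path distributions through step $t$ share mass at least $(1-\delta)^{t+1}$. Their expected rewards at that step therefore differ by at most $L[1-(1-\delta)^{t+1}]$. The complete proof is in Appendix B.

**Theorem 2 (Sharpness).** *For all $\gamma\in(0,1)$, $\delta\in[0,1]$ and $\underline R<\overline R$, there are a two-state SA-MDP and a policy with these parameters for which an optimal adversary attains equality in (2) at one state.*

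In the example, given in Appendix A, one wrong action forfeits the high reward forever.

### 3.2 Recovering the Theorem of Zhang et al.

In [1], the Gaussian computation (Lemma 2 and Theorem 6) takes $\mathrm D_{\mathrm{TV}}$ to be the $\ell_1$ distance. The proof of Theorem 5 takes it to be half the $\ell_1$ distance, which is the usual convention. The right side of (1) is accordingly $2\alpha\delta$ or $\alpha\delta$.

**Theorem 3 (Both normalizations).**

1. *If $\mathrm D_{\mathrm{TV}}=\|\cdot\|_1$, then (1) holds as printed.*
2. *If $\mathrm D_{\mathrm{TV}}=\frac12\|\cdot\|_1$, then (1) holds with $\alpha$ replaced by $\alpha^*:=2M/(1-\gamma)^2\le\frac43\alpha$. No smaller constant depending only on $M$ and $\gamma$ is valid.*
3. *If $\mathrm D_{\mathrm{TV}}=\frac12\|\cdot\|_1$, the printed $\alpha$ is valid whenever the rewards have one sign. For given $\gamma$, $M>0$ and $\delta>0$, it is valid for all SA-MDPs and policies with these parameters if and only if $\alpha\delta\ge2M$.*

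Thus the printed statement cannot be proved under the halved normalization, and part 2 is its strongest true form. The discrepancy arises because [1] omits a factor $1/(1-\gamma)$ from the first term when quoting [2, Theorem 1]. Restoring that factor turns $\alpha$ into $\alpha^*$.

### 3.3 Continuous Spaces, Stronger Adversaries and Averaged Sensitivity

The proof of Theorem 1 only compares products of conditional probabilities. It therefore applies to standard Borel state and action spaces, including the Gaussian policies of [1]. It also applies to randomized adversaries that depend on time and history, which [1] excludes by assumption.

Keeping track of where common mass is lost gives one more consequence. Let $\delta_\nu(s)=\frac12\|\pi(\cdot|s)-\pi(\cdot|\nu(s))\|_1$ and $d^\pi_{s_0}(s)=(1-\gamma)\sum_k\gamma^k\Pr_\pi(s_k=s)$. Then

$$
V_\pi(s_0)-\tilde V_{\pi\circ\nu}(s_0)\le\frac{L}{(1-\gamma)^2}\,\mathbb E_{s\sim d^\pi_{s_0}}\,\delta_\nu(s). \tag{3}
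$$

This recovers [3, Theorem 2] without using [2]. Appendix C proves all three extensions.

## 4 Comparisons

**Comparison of Proofs.** Table 1 lists what each argument needs beyond the definition of value.

*Table 1: Ingredients and worst-case conclusions.*

| Proof | Ingredients | Bound |
|---|---|---|
| [1], corrected in [3] | Discounted state distributions and their perturbation bound, through [2] | $\alpha^*\delta$ |
| [5] | Performance difference identity, total variation estimate, bound on values | $\alpha^*\delta$ |
| [4] | Two Bellman equations, total variation estimate, bound on values, contraction step | $\alpha^*\delta$ |
| [6] | Induction on overlaps of state distributions, three-term splitting, Hölder's inequality, geometric series | Sharp |
| Appendix B | Common path weight, one termwise comparison, geometric series | Sharp |

Once the Bellman equations are granted, the argument of [4] can also be compressed to a few lines. Our gain over it is in prerequisites and strength: we need no Bellman equations or contraction step, and we reach the sharp bound. Compared with the earlier sharp proof [6], ours is also much shorter.

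**Comparison of Bounds.** Table 2 evaluates the formulas for rewards in $[-1,1]$. The first two rows are counterexamples to the printed constant under the halved normalization. In the last two, both linear bounds are loose.

*Table 2: The exact worst-case loss and the two linear expressions.*

| $\gamma$ | $\delta$ | Exact worst case (2) | Printed $\alpha\delta$ | Corrected $\alpha^*\delta$ |
|---|---|---|---|---|
| 0.5 | 0.25 | 1.6 | 1.5 | 2 |
| 0.9 | 0.001 | 0.198 | 0.182 | 0.2 |
| 0.99 | 0.01 | 100.5 | 198.0 | 200 |
| 0.99 | 0.1 | 183.5 | 1980.2 | 2000 |

## Broader Impact

The motivation for the regularizers of [1] is unchanged, since the exact worst-case loss increases with $\delta$ and vanishes at $\delta=0$. The constant matters when the bound serves as a numerical guarantee, and there (2) should replace (1).

# Appendix

- Section A gives the extremal example.
- Section B proves Theorems 1–3, using no outside result.
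- Section C proves the extensions of Section 3.3.

## A An Extremal SA-MDP

Let $\mathcal S=\{S_1,S_2\}$, $\mathcal A=\{A_1,A_2\}$ and $B(S_1)=B(S_2)=\mathcal S$. Action $A_1$ at $S_1$ pays $\overline R$ and stays at $S_1$. Every other state-action pair pays $\underline R$ and leads to $S_2$. Take the policy

$$
\pi(A_1|S_1)=1,\qquad \pi(A_1|S_2)=1-\delta,
$$

whose sensitivity is $\delta$, and start at $S_1$.

- **Without an adversary**, every reward is $\overline R$.
- **Under the adversary $\nu\equiv S_2$**, each action is independently $A_1$ with probability $1-\delta$. Hence $r_t=\overline R$ with probability $(1-\delta)^{t+1}$, and $r_t=\underline R$ otherwise.

For instance, with rewards $\pm1$, $\gamma=\frac12$ and $\delta=\frac14$, the two values are $2$ and $\frac25$. The loss is $\frac85$, while $\alpha\delta=\frac32$.

## B Proofs for the Performance Gap

**Proof of Theorem 1.** Fix $s_0=s$ and $t\ge0$. Without attack, the path $\tau=(s_0,a_0,\dots,s_t,a_t,s_{t+1})$ has probability

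$$
P(\tau)=\prod_{k=0}^t\pi(a_k|s_k)\,p(s_{k+1}|s_k,a_k).
$$

Its probability $\tilde P(\tau)$ under attack is the same product with $\pi(a_k|\nu(s_k))$ in place of $\pi(a_k|s_k)$. Let $W(\tau)$ be the product that uses the smaller of these two numbers at each step. Then $W\le P$ and $W\le\tilde P$.

Since $\min(x,y)=\frac12(x+y-|x-y|)$, at every state the smaller numbers sum over the actions to at least $1-\delta$. Summing out the path from its end therefore gives $\sum_\tau W(\tau)\ge(1-\delta)^{t+1}$.

The numbers $\overline R-r_t$ and $r_t-\underline R$ are nonnegative and add up to $L$, so

$$
L-\big(\mathbb E_\pi r_t-\mathbb E_{\pi\circ\nu}r_t\big)
=\sum_\tau\Big[P(\tau)(\overline R-r_t)+\tilde P(\tau)(r_t-\underline R)\Big]
\ge L\sum_\tau W(\tau)\ge L(1-\delta)^{t+1}. \tag{4}
$$

Multiplying by $\gamma^t$ and summing over $t$ gives

$$
V_\pi(s)-\tilde V_{\pi\circ\nu}(s)\le L\Big[\frac1{1-\gamma}-\frac{1-\delta}{1-\gamma(1-\delta)}\Big]=\frac{L\delta}{(1-\gamma)(1-\gamma+\gamma\delta)}.\qquad\blacksquare
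$$

**Proof of Theorem 2.** In Section A we have $\mathbb E_\pi r_t-\mathbb E_{\pi\circ\nu}r_t=L[1-(1-\delta)^{t+1}]$ for every $t$, so (2) is an equality at $S_1$. By Theorem 1, no adversary causes a larger loss there. At $S_2$ all adversaries give the same value. Hence $\nu$ is optimal. $\blacksquare$

**Proof of Theorem 3.** Put $c=1-\gamma+\gamma^2$. Then $\frac34\le c<1$ and $\alpha=c\alpha^*$. Let $\Delta$ be the left side of (1), with maxima read as suprema if necessary. Theorem 1 gives

$$
\Delta\le\frac{L\delta}{(1-\gamma)^2}\le\alpha^*\delta\le\tfrac43\alpha\delta\le2\alpha\delta. \tag{5}
$$

This proves part 1 and the bound in part 2.

By Theorems 1 and 2, the largest possible $\Delta$ for given $\gamma$, $M>0$ and $\delta$ is

$$
\Delta_{\max}=\frac{2M\delta}{(1-\gamma)(1-\gamma+\gamma\delta)},
$$

attained with rewards $\pm M$. Since $\Delta_{\max}/\delta\to\alpha^*$ as $\delta\to0$, no smaller constant is valid. This completes part 2.

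For part 3, rewards of one sign satisfy $L\le M\le2cM$, so the first inequality in (5) gives $\Delta\le\alpha\delta$. For general rewards and $M,\delta>0$, the inequality $\Delta_{\max}\le\alpha\delta$ is equivalent to

$$
0\le c(1-\gamma+\gamma\delta)-(1-\gamma)=\gamma\big[c\delta-(1-\gamma)^2\big],
$$

which is the condition $\alpha\delta\ge2M$. $\blacksquare$

## C Additional Details for the Extensions

**Continuous Spaces.** Let $\mathcal S$ and $\mathcal A$ be standard Borel, and let $\pi,p,R,\nu$ be measurable. Replace the pointwise minimum by the minimum of the two action measures,

$$
w(E|s)=\inf_F\big\{\pi(E\cap F|s)+\pi(E\setminus F|\nu(s))\big\},
$$

where $F$ ranges over measurable sets. Relative to the sum of the two measures, the density of $w(\cdot|s)$ is the minimum of their densities. Thus $w(\cdot|s)$ lies below both and has mass $1-\delta_\nu(s)\ge1-\delta$.

A fixed countable generating algebra approximates every measurable set under any finite measure. The infimum may therefore be restricted to that algebra, so $w(E|s)$ is measurable in $s$. Define $W$ by composing the kernels $w$ and $p$. Then $W\le P$ and $W\le\tilde P$ as measures, and the proof of Theorem 1 holds with integrals in place of sums.

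**Adversaries with Memory.** Suppose the adversary chooses $\hat s_k\in B(s_k)$ using the past and private randomness. Given the true history $(s_0,a_0,\dots,s_k)$, the law of $a_k$ is a mixture of distributions $\pi(\cdot|\hat s)$ with $\hat s\in B(s_k)$. By convexity, half its $\ell_1$ distance from $\pi(\cdot|s_k)$ is at most $\delta$. Use this conditional law in place of $\pi(\cdot|\nu(s_k))$ in $\tilde P$ and $W$. The smaller numbers still sum to at least $1-\delta$ after every history, so (4) and (2) are unchanged.

**Proof of (3).** Let $m_t$ be the total $W$-weight of paths through step $t$, with $m_{-1}=1$. Extending a path that ends at $s_k$ by one step loses the fraction $\delta_\nu(s_k)$ of its weight. Since $W\le P$, we get $m_{k-1}-m_k\le\mathbb E_\pi\delta_\nu(s_k)$. The first inequality in (4) now gives

$$
V_\pi(s_0)-\tilde V_{\pi\circ\nu}(s_0)\le L\sum_{t\ge0}\gamma^t(1-m_t)\le L\sum_{t\ge0}\gamma^t\sum_{k=0}^t\mathbb E_\pi\delta_\nu(s_k)=\frac{L}{1-\gamma}\sum_{k\ge0}\gamma^k\,\mathbb E_\pi\delta_\nu(s_k),
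$$

which is (3). $\blacksquare$
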